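\documentclass[conference,a4paper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Rna}{R^{\mathrm{na}}}
\newcommand{\Rop}{R^{\mathrm{op,cr}}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{A Short Proof of the Coding Theorem for Sequential Compression With Causal Perception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit sequential lossy compression under stagewise distortion and causal conditional perception constraints. For Markov sources with unlimited common randomness, Stavrou and He showed that the minimum one-shot sum rate per frame lies between the nonanticipative rate-distortion-perception function $R$, assumed finite, and $R+\log_2(R+3.4)+2$. Their proof invokes a strengthened strong functional-representation lemma. We give a short proof that uses no such lemma, replaces $3.4$ by $1$, and does not need the Markov property. Each candidate in a Poisson race is weighted by a power of the ratio between the first arrival time and its own. The rate then follows from two exact expectations and Jensen's inequality. For scalar Gauss--Markov sources under mean-squared error and conditional squared Wasserstein-$2$ perception, we also derive their closed-form solution directly, without Gaussian replacement.
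\end{abstract}

\section{Introduction}
\label{sec:intro}

A low-delay video coder must output each frame before it sees the next, and the output should be both accurate and realistic. Rate-distortion-perception theory expresses realism as a constraint on distributions \cite{blau}, and sequential versions of this constraint were studied in \cite{sadaf23,sadaf25}. Stavrou and He \cite{sh} compare the laws of a frame and of its reconstruction given the past reconstructions. They extend the nonanticipative rate-distortion function \cite{gorbunov} to a nonanticipative rate-distortion-perception function (NRDPF). Their main coding theorem \cite[Thm.~1]{sh} places the operational sum rate within a logarithmic gap of the NRDPF.

The difficulty of that theorem lies in the strong functional-representation lemma (SFRL), which is applied at every stage. The SFRL bounds the entropy cost of simulating a channel of mutual information $I$, and Li and El Gamal \cite{leg} proved it with a Poisson race (see also \cite{maddison}). Coding the rank of the winner costs at most $I+\log(I+2)+2$ \cite{li24}, which is too large to give the theorem. The bound $I+\log(I+3.4)+1$ used in \cite{sh} comes from Li's theory of discrete layered entropy \cite{li25}.

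Two recent papers are closest to ours. Li \cite{li26} uses the Mecke equation to bound the cost of the race by a differential entropy, and then applies a maximum-entropy estimate for bounded densities. This yields the optimal asymptotic constant and, after a check by interval arithmetic, the bound $I+\log(I+2)+1$. Flamich, Hill, Alajaji and Linder \cite{fhal} code the winner with channel-dependent weights on the Poisson points. They bound the cost by a differential entropy and then by the functional information.

{\bf Contributions.} Assuming unlimited common randomness and a finite NRDPF, we (i) prove the coding theorem of \cite{sh} with a smaller constant, for arbitrary sources. As in \cite{fhal}, the codebook depends on the Poisson process. The new step is to code with the ratios $T_1/T_i$ of its arrival times. The mean log-ratio of the winner is then \emph{exactly} minus a relative entropy, and the mean of the normalizer is an elementary integral. No auxiliary information measure, entropy maximization or numerical estimate is needed. For scalar Gauss--Markov sources under mean-squared error (MSE) and conditional squared Wasserstein-$2$ perception, we (ii) obtain Gaussian optimality, the log-variance characterization and the closed form \cite[Prop.~2, Thms.~2 and~3]{sh} from one direct argument.

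\section{Problem statement}
\label{sec:problem}

We use the model of \cite{sh}. The source is $X^n=(X_0,\ldots,X_n)$ and the reconstruction is $\hat X^n$. All alphabets are standard Borel, for example Borel subsets of $\mathbb R^p$. Logarithms are to base $2$.

\noindent\textbf{Sequential codes.} The terminals share a random variable $K$ independent of $X^n$. At stage $t$, the encoder maps $(X^t,K)$ to a binary string $M_t$ of length $|M_t|$, taken from a codebook that is prefix-free given $(M^{t-1},K)$. The decoder maps $(M^t,K)$ to $\hat X_t$. Either terminal may also use independent private randomness. Given a distortion measure $d$ and a divergence $\mathsf D$, we require for $t=0,\ldots,n$ that
\begin{equation}
\begin{gathered}
\E[d(X_t,\hat X_t)]\le D_t,\\
\Pi_t\triangleq\E\big[\mathsf D\big(P_{X_t\mid\hat X^{t-1}},P_{\hat X_t\mid\hat X^{t-1}}\big)\big]\le P_t.
\end{gathered}
\label{eq:fidelity}
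\end{equation}

\noindent\textbf{The two sum rates.} The operational rate $\Rop$ is the infimum of $\frac1{n+1}\sum_t\E|M_t|$ over codes satisfying \eqref{eq:fidelity}. A \emph{causal kernel} is a product $Q=\prod_tQ_{\hat X_t\mid X^t,\hat X^{t-1}}$. It is \emph{feasible} if the joint law $P_{X^n}Q$ satisfies \eqref{eq:fidelity}. The NRDPF is
\begin{equation}
\Rna\triangleq\inf_{Q\text{ feasible}}\frac1{n+1}\sum_{t=0}^nI(X^t;\hat X_t\mid\hat X^{t-1}).
\label{eq:nrdpf}
\end{equation}
A joint law arises from a causal kernel exactly when, for every $t$, $\hat X^t$ is conditionally independent of $X^n$ given $X^t$. In that case the chain rule gives
\begin{equation}
\sum_{t=0}^nI(X^t;\hat X_t\mid\hat X^{t-1})=I(X^n;\hat X^n).
\label{eq:chain}
\end{equation}

In \cite{sh}, the theorem is stated with a smaller class of kernels. The following known reduction \cite{sh,siam} shows that the infimum is the same. We use it only to match the two statements.

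\begin{proposition}[Markov kernels]
\label{prop:markov}
If $X^n$ is first-order Markov, then \eqref{eq:nrdpf} is unchanged when $Q$ is restricted to the form $\prod_tQ_{\hat X_t\mid X_t,\hat X^{t-1}}$.
\end{proposition}
\begin{IEEEproof}
Given a feasible $Q$, let $Q'$ be the product of the conditional laws of $\hat X_t$ given $(X_t,\hat X^{t-1})$ under $Q$. Under either kernel, $X_{t+1}$ has law $P_{X_{t+1}\mid X_t}$ given $(X_t,\hat X^t)$. By induction, $(X_t,\hat X^t)$ has the same law under both. Hence $Q'$ is feasible, and its $t$-th term in \eqref{eq:nrdpf} is $I_Q(X_t;\hat X_t\mid\hat X^{t-1})\le I_Q(X^t;\hat X_t\mid\hat X^{t-1})$.
\end{IEEEproof}

\section{One-Shot Achievability}
\label{sec:main}

\begin{theorem}[Operational bounds]
\label{thm:main}
Suppose that a feasible kernel exists, that $\Rna<\infty$, and that unlimited common randomness is available. Then, for any source,
\begin{equation}
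\Rna\le\Rop\le\Rna+\log(\Rna+1)+2.
\label{eq:main}
\end{equation}
\end{theorem}

With Proposition~\ref{prop:markov}, this implies \cite[Thm.~1]{sh}. The proof rests on one lemma, which uses three textbook facts about Poisson processes \cite{kingman}.
\begin{itemize}
\item \emph{Marking.} Unit-rate arrivals with independent marks of law $\nu$ form a Poisson process of intensity $du\otimes\nu$.
\item \emph{Mapping.} The image of a Poisson process under a measurable map is Poisson with the image intensity, provided the latter is $\sigma$-finite and nonatomic.
\item \emph{Campbell's formula.} The expected sum of a function $f\ge0$ over the points is the integral of $f$ against the intensity.
\end{itemize}

\begin{lemma}[Coding by arrival-time ratios]
\label{lem:ratio}
Fix $s>0$, and let $T_1<T_2<\cdots$ be the arrival times of a unit-rate Poisson process on $(0,\infty)$. There is a prefix-free code $c$ for the positive integers, depending only on $s$ and $(T_i)$, with the following property. Let $\mu,\nu$ be probability measures with $\KL(\mu\|\nu)<\infty$, and put $r=d\mu/d\nu$. Let $Y_1,Y_2,\ldots$ be i.i.d.\ with law $\nu$ and independent of $(T_i)$, and let
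\[
J\triangleq\arg\min_i\,T_i/r(Y_i),
\]
where $T_i/0=\infty$. Then $Y_J\sim\mu$ and
\begin{equation}
\E|c(J)|\le(1+s)\KL(\mu\|\nu)+\log(1+1/s)+1.
\label{eq:lemma}
\end{equation}
\end{lemma}
\begin{IEEEproof}
{\bf The code.} Put $Z\triangleq\sum_{i\ge1}(T_1/T_i)^{1+s}$. Given $T_1$, the later arrivals form a unit-rate process on $(T_1,\infty)$, so
\begin{equation}
\E Z=1+\E\int_{T_1}^\infty\Big(\frac{T_1}{u}\Big)^{1+s}du=1+\frac{\E T_1}{s}=1+\frac1s.
\label{eq:Z}
\end{equation}
Thus $q_i\triangleq(T_1/T_i)^{1+s}/Z$ is almost surely a decreasing probability vector. Let $c$ be its Shannon code \cite[Ch.~5]{cover}, in which $c(i)$ consists of the first $\lceil-\log q_i\rceil$ binary digits of $\sum_{j<i}q_j$. Then
\begin{equation}
|c(J)|\le(1+s)\log(T_J/T_1)+\log Z+1.
\label{eq:length}
\end{equation}

{\bf The winner.} Discard the points $(T_i,Y_i)$ with $r(Y_i)=0$, and map the others by $(u,y)\mapsto(u/r(y),y)$. The image intensity of $(0,v]\times A$ is $\int_Avr\,d\nu=v\mu(A)$. The image is therefore a unit-rate process with marks of law $\mu$. Its first point is $(S,Y_J)$, where $S\triangleq T_J/r(Y_J)$. Hence $J$ is almost surely well defined, $Y_J\sim\mu$, and $S$ is a unit exponential, \emph{just like $T_1$}. Consequently
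\begin{align}
\E\log(T_J/T_1)&=\E\log r(Y_J)+\E\log S-\E\log T_1\nonumber\\
&=\KL(\mu\|\nu),
\label{eq:ratio}
\end{align}
all three expectations on the right being finite.

Now take expectations in \eqref{eq:length}, and use \eqref{eq:ratio}, Jensen's inequality $\E\log Z\le\log\E Z$, and \eqref{eq:Z}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
{\bf Converse.} This is the usual argument, as in \cite{sh}. For any code satisfying \eqref{eq:fidelity}, the prefix condition, the independence of $K$ and $X^n$, and data processing give
\begin{align*}
\sum_t\E|M_t|&\ge\sum_tH(M_t\mid M^{t-1},K)=H(M^n\mid K)\\
&\ge I(X^n;M^n,K)\ge I(X^n;\hat X^n).
\end{align*}
Each $\hat X^t$ is a function of $X^t$ and of randomness independent of $X^n$. The code therefore induces a feasible causal kernel, and \eqref{eq:chain} gives $I(X^n;\hat X^n)\ge(n+1)\Rna$.

{\bf Achievability.} Fix $R>\Rna$, set $s=1/R$, and choose a feasible $Q$ whose objective in \eqref{eq:nrdpf} is at most $R$. Under $Q$, let $\mu_t$ be the law of $\hat X_t$ given $(X^t,\hat X^{t-1})$, and let $\nu_t$ be its law given $\hat X^{t-1}$. Then
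\[
\E\KL(\mu_t\|\nu_t)=I(X^t;\hat X_t\mid\hat X^{t-1})<\infty.
\]

For each stage, let $K$ contain a fresh Poisson process and a fresh i.i.d.\ sequence of uniform variables. At stage $t$, both terminals know $\hat X^{t-1}$, so both can turn the uniform variables into the same i.i.d.\ candidates $Y_i\sim\nu_t$. The encoder computes $J$ for the pair $(\mu_t,\nu_t)$ and sends $M_t=c(J)$. Both terminals set $\hat X_t=Y_J$. On standard Borel spaces, the sampling map and the density $d\mu_t/d\nu_t$ can be chosen jointly measurable in the history. On the null sets where $c$ or $J$ is undefined, use a fixed prefix-free code or $J=1$, respectively.

The randomness of stage $t$ is independent of $(X^n,\hat X^{t-1})$, so Lemma~\ref{lem:ratio} applies conditionally on this pair and gives $\hat X_t\sim\mu_t$. By induction on $t$, the code produces exactly the law $P_{X^n}Q$, and hence satisfies \eqref{eq:fidelity}. Averaging \eqref{eq:lemma} over histories and stages gives
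\begin{align*}
\frac1{n+1}\sum_t\E|M_t|&\le(1+s)R+\log(1+1/s)+1\\
&=R+\log(R+1)+2.
\end{align*}
Letting $R\downarrow\Rna$ completes the proof.
\end{IEEEproof}

\begin{remark}[Relation to earlier bounds]
A power law with exponent near $1+1/I$ is applied to the rank $J$ in \cite{leg}. Weighting the Poisson points, and controlling the normalizer by Campbell's formula and Jensen's inequality, appears in \cite{fhal}. Simulating the kernel stage by stage is the plan of \cite{sh}; see also \cite{sadaf23,atay}. Our addition is the choice of weights, which gives the identities \eqref{eq:Z} and \eqref{eq:ratio}.

For one stage with $0<I<\infty$, omitting the rounding and taking $s=1/I$ proves the SFRL with the bound $I+\log(I+1)+1$. For large $I$, the bounds of \cite{li26} are sharper, but the same weights recover their leading terms. Indeed, conditioning on $T_1$ gives
\[
\E\log Z\le\E\log(1+T_1/s)=\log(1/s)-\gamma\log e+o(1)
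\]
as $s\downarrow0$, where $\gamma$ is Euler's constant. With $s=(\log e)/I$, the cost becomes $I+\log I+(1-\gamma)\log e-\log\log e+o(1)$. This constant is shown to be optimal in \cite{li26}.
\end{remark}

\section{Case Study: Gauss--Markov Sources}
\label{sec:gauss}

Let $X_{t+1}=\alpha_tX_t+W_t$ with $\alpha_t\in\mathbb R$. Here $X_0\sim\mathcal N(0,\sigma_{X_0}^2)$ and the $W_t\sim\mathcal N(0,\sigma_{W_t}^2)$ are independent, with positive variances. Take $d(x,\hat x)=(x-\hat x)^2$, let $\mathsf D$ be the squared Wasserstein-$2$ distance, and let $D_t\in(0,\infty]$ and $P_t\in[0,\infty)$.

\noindent{\bf The variance program.} Call $(\lambda_t,\delta_t,b_t)_{t=0}^n$ \emph{admissible} if $0<\delta_t\le\lambda_t$, $b_t\ge0$, $b_t=0$ implies $\delta_t=\lambda_t$, and
\begin{gather}
\lambda_0=\sigma_{X_0}^2,\qquad\lambda_{t+1}=\alpha_t^2\delta_t+\sigma_{W_t}^2,\label{eq:rec}\\
\delta_t+\big(\sqrt{\lambda_t-\delta_t}-b_t\big)^2\le D_t,\quad\big(\sqrt{\lambda_t}-b_t\big)^2\le P_t.\label{eq:adm}
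\end{gather}
Its \emph{cost} is $\frac1{2(n+1)}\sum_t\log(\lambda_t/\delta_t)$. This is the program of \cite[Thm.~2]{sh}, where $b_t^2$ is written $I_t$.

Define a starred sequence by \eqref{eq:rec}, $\ell_t\triangleq(\sqrt{\lambda_t^\star}-\sqrt{P_t})_+$, and
\begin{equation}
\delta_t^\star\triangleq
\begin{cases}
\min\{\lambda_t^\star,D_t\},&\ell_t\le\sqrt{|\lambda_t^\star-D_t|},\\[1ex]
\lambda_t^\star-\dfrac{(\ell_t^2+\lambda_t^\star-D_t)^2}{4\ell_t^2},&\text{otherwise},
\end{cases}
\label{eq:star}
\end{equation}
with $b_t^\star\triangleq\max\{\ell_t,\sqrt{\lambda_t^\star-\delta_t^\star}\}$.

\begin{theorem}[Gaussian solution \cite{sh}]
\label{thm:gauss}
In this setting, the starred sequence has minimum cost among admissible sequences, and
\[
\Rna=\frac1{2(n+1)}\sum_{t=0}^n\log\frac{\lambda_t^\star}{\delta_t^\star}.
\]
The infimum in \eqref{eq:nrdpf} is attained by a kernel of the form in Proposition~\ref{prop:markov} under which $(X^n,\hat X^n)$ is jointly Gaussian.
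\end{theorem}
\begin{IEEEproof}
{\bf Step 1: Every feasible kernel of finite rate gives an admissible sequence of no greater cost.} Write $\|\cdot\|$ for the $L^2$ norm. Put $m_t=\E[X_t\mid\hat X^{t-1}]$, $e_t=\E[X_t\mid\hat X^t]$, and
\[
\lambda_t=\|X_t-m_t\|^2,\quad\delta_t=\|X_t-e_t\|^2,\quad b_t=\|\hat X_t-m_t\|.
\]
By causality, $W_t$ is independent of $(X^t,\hat X^t)$. Hence
\begin{equation}
X_{t+1}-m_{t+1}=\alpha_t(X_t-e_t)+W_t,
\label{eq:innov}
\end{equation}
which gives \eqref{eq:rec}.

Given the history, the Wasserstein distance between the two conditional laws is at least the absolute difference of their distances to the point mass at $m_t$. Minkowski's inequality over histories then gives $|\sqrt{\lambda_t}-b_t|\le\sqrt{\Pi_t}$. In particular, $b_t<\infty$. By orthogonality, $\|e_t-m_t\|^2=\lambda_t-\delta_t$ and
\[
\|X_t-\hat X_t\|^2=\delta_t+\|e_t-\hat X_t\|^2\ge\delta_t+\big(\sqrt{\lambda_t-\delta_t}-b_t\big)^2.
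\]
This proves \eqref{eq:adm}. If $b_t=0$, then $\hat X_t$ is a function of $\hat X^{t-1}$, so $\delta_t=\lambda_t$. Also $\delta_t>0$, since otherwise $\hat X^t$ would determine $X_t$ and the rate would be infinite.

For $t<n$, \eqref{eq:innov} shows that
\[
\Big\|X_t-e_t-\frac{\alpha_t\delta_t}{\lambda_{t+1}}(X_{t+1}-m_{t+1})\Big\|^2=\frac{\delta_t\sigma_{W_t}^2}{\lambda_{t+1}}.
\]
The variable in the norm is $X_t$ minus a function of $(X_{t+1},\hat X^t)$. The chain rule, taken backward in time, and the Gaussian maximum-entropy bound therefore give
\begin{align*}
h(X^n\mid\hat X^n)&\le h(X_n\mid\hat X^n)+\sum_{t<n}h(X_t\mid X_{t+1},\hat X^t)\\
&\le\tfrac12\log(2\pi e\,\delta_n)+\tfrac12\sum_{t<n}\log\frac{2\pi e\,\delta_t\sigma_{W_t}^2}{\lambda_{t+1}}.
\end{align*}
Subtracting this from
\[
h(X^n)=\tfrac12\log(2\pi e\lambda_0)+\tfrac12\sum_{t<n}\log(2\pi e\,\sigma_{W_t}^2)
\]
yields $I(X^n;\hat X^n)\ge\frac12\sum_t\log(\lambda_t/\delta_t)$. By \eqref{eq:chain}, the cost is at most the rate.

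{\bf Step 2: No admissible sequence costs less than the starred one.} Eliminating $b_t$ from \eqref{eq:adm} shows that $(\lambda,\delta)=(\lambda_t,\delta_t)$ satisfies
\begin{equation}
\delta\le\min\{\lambda,D_t\},\quad\sqrt\lambda-\sqrt{P_t}\le\sqrt{\lambda-\delta}+\sqrt{D_t-\delta}.
\label{eq:elim}
\end{equation}
Since $\sqrt\lambda-\sqrt{\lambda-\delta}$ decreases in $\lambda$, condition \eqref{eq:elim} remains true when $\lambda$ increases.

For $\lambda=\lambda_t^\star$, the largest $\delta$ satisfying \eqref{eq:elim} is $\delta_t^\star$, and it is positive. This is clear if $D_t=\infty$. Otherwise, as $\delta$ runs from $0$ to $\min\{\lambda,D_t\}$, the sum $\sqrt{\lambda-\delta}+\sqrt{D_t-\delta}$ decreases continuously from $\sqrt\lambda+\sqrt{D_t}>\ell_t$ to $\sqrt{|\lambda-D_t|}$. So either the endpoint is allowed, or the largest $\delta$ solves $\ell_t-\sqrt{\lambda-\delta}=\sqrt{D_t-\delta}$. Squaring gives the second case of \eqref{eq:star}.

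Thus $\lambda_t\le\lambda_t^\star$ implies $\delta_t\le\delta_t^\star$, which implies $\lambda_{t+1}\le\lambda_{t+1}^\star$. By induction, $\delta_t\le\delta_t^\star$ for all $t$. The claim follows because
\[
\prod_{t=0}^n\frac{\lambda_t}{\delta_t}=\frac{\lambda_0}{\delta_n}\prod_{t<n}\Big(\alpha_t^2+\frac{\sigma_{W_t}^2}{\delta_t}\Big)
\]
decreases in each $\delta_t$.

{\bf Step 3: The starred sequence is admissible and realizable.} We drop the stars. We have $\ell_t\le b_t\le\sqrt{\lambda_t}$, and \eqref{eq:elim} gives $0\le b_t-\sqrt{\lambda_t-\delta_t}\le\sqrt{D_t-\delta_t}$. Hence \eqref{eq:adm} holds, and $b_t=0$ forces $\delta_t=\lambda_t$.

Let the $N_t$ be i.i.d.\ standard normal and independent of the source. With $m_t=\E[X_t\mid\hat X^{t-1}]$, define recursively
\[
\hat X_t=m_t+\frac{b_t}{\lambda_t}\Big(\sqrt{\lambda_t-\delta_t}\,(X_t-m_t)+\sqrt{\lambda_t\delta_t}\,N_t\Big).
\]
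Inductively, all variables are jointly Gaussian and $X_t$ has variance $\lambda_t$ given $\hat X^{t-1}$. Given $\hat X^{t-1}$, the pair $(X_t,\hat X_t)$ then has common mean $m_t$, variances $\lambda_t$ and $b_t^2$, and covariance $b_t\sqrt{\lambda_t-\delta_t}$. It follows that $\operatorname{var}(X_t\mid\hat X^t)=\delta_t$, also when $b_t=0$, and \eqref{eq:innov} continues the induction. The MSE and $\Pi_t$ equal the two left-hand sides in \eqref{eq:adm}, and the $t$-th term of \eqref{eq:nrdpf} is $\frac12\log(\lambda_t/\delta_t)$. This kernel is therefore feasible and meets the lower bound of Steps 1 and 2.
\end{IEEEproof}

\begin{remark}[Relation to the earlier proof]
The monotonicity in Step~2 and the realization in Step~3 are those of \cite{sh}. The simplification is Step~1, which treats every kernel directly. It takes the place of the Markov reduction, the Gaussian replacement of \cite{ma}, the Gaussianization of conditional couplings, and the matching of conditional means. The use of the conditional mean with the Wasserstein triangle inequality follows Freirich, Michaeli and Meir \cite{freirich}. The pairing of $\delta_t$ with $\lambda_{t+1}$ is familiar from Gaussian sequential rate-distortion theory \cite{tanaka}.
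\end{remark}

\section{Conclusion}
Coding the winner of a Poisson race by its arrival time relative to the first arrival reduces the coding theorem of \cite{sh} to the two identities \eqref{eq:Z} and \eqref{eq:ratio}. With unlimited common randomness and a finite NRDPF, the gap is at most $\log(\Rna+1)+2$ bits per frame. For scalar Gauss--Markov sources under MSE and conditional squared Wasserstein-$2$ perception, the closed form follows from three second moments per stage, and Gaussian optimality is a consequence of the proof.

\end{document}
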